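# Mean-Square $H_\infty$ Control over Noisy Channels with an Initial State of Unknown Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially unstable linear plant without process noise starts in an annulus whose radii have ratio $\kappa$. It is controlled across a discrete memoryless channel with positive transition probabilities, with output feedback and shared randomness allowed. We show that the best mean-square $H_\infty$ gain from the initial state is at least of order $\kappa^\eta(\log\kappa)^{m-1}$. The exponent $\eta$ is determined by the spectral radius and the Rényi divergences between pairs of channel inputs, and $m$ is the size of the largest dominant Jordan block. A zooming scheme attains this order whenever the plant is exponentially mean-square stabilizable over the channel and the channel is binary-input or pairwise reversible. Without these last two assumptions, we find the leading term of the number of channel uses per sample needed for a fixed feasible gain, outside a discrete set of gains. It is an explicit multiple of $\log\kappa$.

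## I. Introduction

### A. Literature Context

A networked controller that starts after a fault or a power-up may not know the size of the state to within several orders of magnitude. The sensor must report that size, and the report may be corrupted. If a large state is taken for a small one, the controller loses time while the plant diverges. If a small state is taken for a large one, the controller itself causes a large transient. This paper determines the cost of balancing these two errors.

For error-free links, the data-rate theorem gives the rate needed for stability [2], and [3] bounds the rate needed for a given quadratic cost. Logarithmic quantizers [4] and zooming quantizers [5] are the standard ways of handling an unknown magnitude. Martins [6] showed that finite-set feedback cannot give an unstable plant a finite $\ell_p$ gain over all magnitudes.

Malik, Kostina and Hassibi [1] obtained finite gains by restricting the initial state to $\alpha\le\|x_0\|\le\beta$. For a scalar plant and a fixed gain close enough to the full-information value, their bounds give a rate of $\log_2\log\kappa+O(1)$ bits, where $\kappa=\beta/\alpha$. Dynamic range is therefore very cheap on an error-free link.

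For noisy links, Sahai and Mitter [7] showed that moment stabilization is governed by anytime reliability, and [8] constructs codes for this purpose. These works concern boundedness of moments rather than a gain that is uniform over magnitudes. Merhav [9] bounds the absolute error in transmitting a bounded parameter. Messages whose false detection is especially costly are studied in [10].

Our methods draw on Wald's sequential test [11], on the alternation of data and confirmation phases in feedback coding [12], [13], and on the tilting arguments of hypothesis testing [14], [15]. Tests whose duration has a constrained tail are studied in [16].

### B. Contributions

We ask what dynamic range costs in the problem of [1] when the link can make errors and the quadratic cost is averaged over them. To our knowledge, this question has not been studied. We answer it for exponentially unstable vector plants and channels with positive transition probabilities.

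First, fix the channel. If $a$ is the spectral radius and $p_i$ is the output law for input $i$, let $\eta$ be the smallest root in $[0,1]$ of
$$
a^2\min_{i,j}\sum_y p_i(y)^\eta p_j(y)^{1-\eta}=1 .
$$
The gain is at least of order $\kappa^\eta(\log\kappa)^{m-1}$. This order is attained under exponential mean-square stabilizability and an interval condition. For binary-input and pairwise reversible channels, the interval condition follows from stabilizability. The construction starts from an arbitrary exponentially stabilizing strategy, so it does not require knowing the stabilizability threshold.

Second, fix the gain. Outside a discrete set of gains, we determine the required number of channel uses per sample to first order. In the scalar regime of the converse in [1], flipping each bit with probability $p\in(0,1/2)$ changes the rate from $\log_2\log\kappa+O(1)$ to
$$
(1+o(1))\,\frac{2\log\kappa}{(1-2p)\log\frac{1-p}{p}} .
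$$

### C. Paper Organization

Section II gives the model. Section III proves the lower bounds, and Section IV presents the matching schemes. Section V evaluates the formulas on an example. The appendices contain the achievability proofs.

## II. Preliminaries

### A. Notations

Logarithms are natural unless marked, $A^*$ is the transpose, and $\|\cdot\|$ is the Euclidean or induced norm. Relative entropy is $D(\cdot\|\cdot)$. Positive constants $c,C$ may change between lines and do not depend on $\kappa$, time, or the initial state. We write $f\asymp g$ if $cg\le f\le Cg$ for large $\kappa$. All maps are measurable.

### B. Dynamical System

The plant is
$$
x_{t+1}=Ax_t+B_uu_t,\qquad x_0\in\Omega_0=\{x\in\mathbb R^d:\alpha\le\|x\|\le\beta\},\tag{1}
$$
with $(A,B_u)$ stabilizable and $0<\alpha<\beta$. Put $\kappa=\beta/\alpha$ and $T=\log\kappa$. The spectral radius $a$ of $A$ exceeds $1$, and $\lambda=a^2$. Let $m$ be the size of the largest Jordan block belonging to an eigenvalue of modulus $a$.

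Take a left Jordan chain of complex row vectors $w_1,\dots,w_m$ with $w_1A=\zeta w_1$, $|\zeta|=a$ and $\|w_1\|=1$. Take a real unit vector $v$ with $w_1v\ne0$. Then $A^tv$ never vanishes, and $w_mA^tv\sim\binom{t}{m-1}\zeta^{t-m+1}w_1v$. Hence, for all $t\ge0$,
$$
c(t+1)^{2m-2}\lambda^t\le\|A^tv\|^2\le\|A^t\|^2\le C(t+1)^{2m-2}\lambda^t.\tag{2}
$$

### C. Communication Channel

The channel is memoryless with finite alphabets. Input $i\in\Sigma$ produces output $y$ with probability $p_i(y)$. **Throughout, every $p_i(y)$ is positive and the laws $p_i$ are not all equal.**

The observer and controller share a random seed $\omega$, independent of the channel noise. At time $t$, the channel input is a function of $(x_0,\omega,y_0,\dots,y_{t-1})$, and $u_t$ is a function of $(\omega,y_0,\dots,y_t)$. Stopping times refer to $\mathcal F_t=\sigma(\omega,y_0,\dots,y_{t-1})$. We write $\mathbb P_x$ for the law of the seed and outputs when $x$ is encoded.

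Define
$$
\phi_{ij}(s)=\sum_yp_i(y)^sp_j(y)^{1-s},\qquad \Phi(s)=\min_{i,j}\phi_{ij}(s),\tag{3}
$$
and, when the following set is nonempty,
$$
\eta=\min\{s\in[0,1]:\lambda\Phi(s)\le1\}.\tag{4}
$$
Since $\Phi(0)=1$ and $\Phi(s)=\Phi(1-s)$, we have $0<\eta\le1/2$. We also use three positive constants:
$$
D_\star=\max_{i,j}D(p_i\|p_j),\qquad \Delta=\max_{i,j,y}\log\frac{p_i(y)}{p_j(y)},
$$
$$
R_0=-\log\min_\pi\sum_y\Big(\sum_i\pi_i\sqrt{p_i(y)}\Big)^2,
$$
where $\pi$ ranges over input distributions. The first is Burnashev's constant [12], and the last is the cutoff rate.

### D. $H_\infty$ Control Objective (Noisy Channel)

For weights $\Pi_0,Q,W\succ0$, the cost and the gain of a strategy are
$$
J(x_0)=\mathbb E_{x_0}\sum_{t\ge0}(u_t^*Qu_t+x_t^*Wx_t),\qquad \sup_{x_0\in\Omega_0}\Big(\frac{J(x_0)}{x_0^*\Pi_0^{-1}x_0}\Big)^{1/2}.
$$

**Definition II.1.** The optimal gain $\gamma^\star(\kappa)$ is the infimum of the gain with one channel use per sample. The rate-cost function $R(\gamma,\kappa)$ is the least number of parallel, independent channel uses per sample that permits a gain below $\gamma$.

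By scaling, both depend on $\alpha,\beta$ only through $\kappa$.

Let $P$ be the stabilizing solution of $P=A^*PA+W-M$, where $R_e=Q+B_u^*PB_u$, $K=R_e^{-1}B_u^*PA$ and $M=K^*R_eK$. Along every path,
$$
\sum_{t\ge0}(u_t^*Qu_t+x_t^*Wx_t)=x_0^*Px_0+\sum_{t\ge0}(u_t+Kx_t)^*R_e(u_t+Kx_t).\tag{5}
$$
Indeed, completing squares gives this identity at horizon $N$ with $x_{N+1}^*Px_{N+1}$ added on the left. That term tends to zero if the left series converges, and otherwise both sides are infinite.

Write $x_t=A^tx_0+\bar x_t$. The forced response $\bar x_t$ is $\mathcal F_t$-measurable. Given an estimate $z_t$ of $A^tx_0$, our schemes apply $u_t=-K(\bar x_t+z_t)$. With $e_t=A^tx_0-z_t$, this gives
$$
J(x_0)=x_0^*Px_0+\sum_{t\ge0}\mathbb E\,e_t^*Me_t,\qquad x_{t+1}=(A-B_uK)x_t+B_uKe_t.\tag{6}
$$

Finally, set
$$
P_n=P+\sum_{t<n}(A^t)^*MA^t,\qquad \gamma_n^2=\max_{x\ne0}\frac{x^*P_nx}{x^*\Pi_0^{-1}x}.\tag{7}
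$$
By (5), $\gamma_n$ is the gain of a controller that idles for $n$ samples and then acts optimally with full information. The sequence is nondecreasing, and it diverges because $a>1$ and $W\succ0$.

**Remark II.2.** Definition II.1 is unchanged if the observer sees the states, as in [1], instead of the channel outputs. Following [7], the controller can perturb $u_t+K\bar x_t$ by at most $\varepsilon2^{-t}$ so that $B_uu_t$ reveals $y_t$. By (5) and $\alpha>0$, the effect on the gain vanishes with $\varepsilon$.

## III. Converse

The converse compares the initial states $\alpha v$ and $\beta v$. A large corrective action must come early for the second and must be very unlikely for the first.

**Theorem III.1.** If $\eta$ exists, then for all large $\kappa$,
$$
\gamma^\star(\kappa)\ge c\,\kappa^\eta(\log\kappa)^{m-1}.\tag{8}
$$
If the set in (4) is empty, then $\gamma^\star(\kappa)=\infty$ for $\kappa\ge4$.

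The proof uses an inequality for stopping times.

**Lemma III.2.** Let $\mu>1$ and $0<r<1$ satisfy $\mu\Phi>1$ on $[0,r]$. Let $\mathbb P_1,\mathbb P_0$ be the laws induced by any two feedback encoders. Every stopping time $\tau$ with $\mathbb E_1\mu^\tau<\infty$ satisfies
$$
\big(\mathbb E_1\mu^\tau\big)^{1-r}\big(\mathbb E_0[\mu^\tau;\tau<\infty]\big)^r\ge1.\tag{9}
$$

*Proof.* Put $g=\min_{[0,r]}\log(\mu\Phi)>0$. For a pair $(i,j)$, let $s$ minimize $\psi=\log\phi_{ji}$ on $[0,r]$, and set $q_{ij}=p_i^{1-s}p_j^se^{-\psi(s)}$. Then
$$
D(q_{ij}\|p_i)=s\psi'(s)-\psi(s),\qquad D(q_{ij}\|p_j)=(s-1)\psi'(s)-\psi(s).
$$
Minimality gives $s\psi'(s)\le0$ and $(s-r)\psi'(s)\le0$. Also $-\psi(s)\le\log\mu-g$. Therefore
$$
D(q_{ij}\|p_i)\le\log\mu-g,\qquad (1-r)D(q_{ij}\|p_i)+rD(q_{ij}\|p_j)\le\log\mu.\tag{10}
$$

Let $i_t,j_t$ be the inputs chosen by encoders $1,0$ after the same history. Under an auxiliary law $\widetilde{\mathbb P}$, keep the law of the seed and draw $y_t$ from $q_t=q_{i_tj_t}$. For a stopping time $\theta$ with $\widetilde{\mathbb E}\theta<\infty$, change of measure and Jensen's inequality give
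$$
\log\mathbb E_1[\mu^\theta;\theta<\infty]\ge\widetilde{\mathbb E}\sum_{t<\theta}\big(\log\mu-D(q_t\|p_{i_t})\big).\tag{11}
$$
Here we conditioned each summand on $\mathcal F_t$, which is legitimate because the log-likelihood increments are bounded. The same bound holds for $\mathbb E_0$, with $j_t$ in place of $i_t$.

Taking $\theta=\min\{\tau,N\}$ and using (10) gives $g\,\widetilde{\mathbb E}\min\{\tau,N\}\le\log\mathbb E_1\mu^\tau$. Thus $\widetilde{\mathbb E}\tau<\infty$. Now take $\theta=\tau$ in both versions of (11) and add them with weights $1-r$ and $r$. By (10), the right side is nonnegative. ∎

*Proof of Theorem III.1.* Let $\kappa\ge4$, and fix a strategy with finite gain $\gamma$. Put $\mathbb P_1=\mathbb P_{\beta v}$ and $\mathbb P_0=\mathbb P_{\alpha v}$. For an integer $t_0\ge0$, define
$$
\tau=\inf\{t\ge t_0:\|\bar x_t\|\ge\tfrac\beta2\|A^tv\|\}.
$$
Under $\mathbb P_1$, we have $\|x_t\|\ge\frac\beta2\|A^tv\|$ for $t_0\le t<\tau$. Under $\mathbb P_0$, we have $\|x_\tau\|\ge\frac\beta4\|A^\tau v\|$ when $\tau<\infty$.

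The two costs are at most $C\gamma^2\beta^2$ and $C\gamma^2\alpha^2$, respectively. Using (2) and $\lambda^\tau=\lambda^{t_0}+(\lambda-1)\sum_{t_0\le t<\tau}\lambda^t$, we obtain
$$
\mathbb E_1\lambda^\tau\le\lambda^{t_0}+\Gamma,\qquad \mathbb E_0[\lambda^\tau;\tau<\infty]\le\Gamma\kappa^{-2},\qquad \Gamma=\frac{C\gamma^2}{(t_0+1)^{2m-2}}.\tag{12}
$$
Apply Lemma III.2 with $\mu=\lambda$ and let $r\uparrow\eta$. This gives $\lambda^{t_0}+\Gamma\ge\kappa^{2\eta}$. Choose the largest $t_0$ with $\lambda^{t_0}\le\kappa^{2\eta}/2$. Then $t_0\asymp\log\kappa$ and $\Gamma\ge\kappa^{2\eta}/2$, which proves (8).

If the set in (4) is empty, let $r\uparrow1$ instead. Then $\mathbb E_0[\lambda^\tau;\tau<\infty]\ge1$ for every $t_0$. But this expectation is at most $C\beta^{-2}\sum_{t\ge t_0}\mathbb E_0\|x_t\|^2$, which tends to zero. So no finite gain is possible. ∎

**Theorem III.3.** If $n\ge1$ and $0<\gamma<\gamma_n$, then
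$$
\liminf_{\kappa\to\infty}\frac{R(\gamma,\kappa)}{\log\kappa}\ge\frac{2}{nD_\star}.
$$

*Proof.* Choose a unit vector $x$ with $x^*P_nx>\gamma^2x^*\Pi_0^{-1}x$. For $\delta>0$, let $E=\{\max_{t<n}\|u_t\|>\delta\beta\}$. Keep the first $n$ terms of the right series in (5). By continuity and homogeneity, there is a $\delta$ independent of $\kappa$ such that every path from $\beta x$ outside $E$ costs at least $(1+\delta)\gamma^2\beta^2x^*\Pi_0^{-1}x$.

A strategy with gain below $\gamma$ therefore has $\mathbb P_{\beta x}(E)\ge\delta/(1+\delta)$. Since $Q\succ0$, it also has $\mathbb P_{\alpha x}(E)\le C\kappa^{-2}$.

With $R$ uses per sample, $E$ depends on the seed and $nR$ outputs. Let $\Lambda$ be their likelihood ratio, $\mathbb P_{\beta x}$ to $\mathbb P_{\alpha x}$. For $s>1$, Hölder's inequality and successive conditioning give
$$
\mathbb P_{\beta x}(E)^s\le\mathbb P_{\alpha x}(E)^{s-1}\,\mathbb E_{\alpha x}\Lambda^s\le(C\kappa^{-2})^{s-1}\max_{i,j}\phi_{ij}(s)^{nR}.
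$$
Take logarithms, let $\kappa\to\infty$, and then let $s\downarrow1$. Since $\log\phi_{ij}(s)/(s-1)\to D(p_i\|p_j)$, the claim follows. ∎

## IV. Achievability

For a fixed channel we use two conditions.

- **(S) Stabilizability.** Some strategy achieves $\mathbb E_{x_0}\|x_t\|^2\le C\nu^t$ for all $t$ and all $\|x_0\|\le1$, with $0<\nu<1$.
- **(I) Interval condition.** The number $\eta$ exists, $\eta<1/2$, and $\lambda\Phi<1$ on $(\eta,1-\eta)$.

A channel is *pairwise reversible* [17] if every $\phi_{ij}$ is minimized at $1/2$. Examples are a bit pipe with independent flips and the $L$-ary symmetric channel.

Our building block tracks its argument inside the unit ball and raises an alarm outside it. Write $\iota=\iota(x)=\mathbf 1\{\|x\|>1\}$.

**Definition IV.1 (Tracker).** Let $\mu>\lambda$ and $0<r<1$. A $(\mu,r)$-tracker is a family of protocols indexed by $b\ge1$. Each consists of a feedback encoder of $x\in\mathbb R^d$, $\mathcal F_t$-measurable estimates $z_t$, and a stopping time $\tau$. For a constant $C_0\ge1$ independent of $b$ and $x$, we require
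$$
\mathbb E_x[\mu^\tau;\tau<\infty]\le C_0e^{(\iota-r)b},\tag{13}
$$
$$
\mathbb E_x\sum_{t<\tau}\|A^tx-z_t\|^2\le C_0e^b\max\{1,\|x\|^2\}.\tag{14}
$$

**Definition IV.2 (Stage).** Fix a tracker, two inputs $i,j$, a depth $b\ge1$ and a height $h>0$. A stage with argument $x$ maintains a score $S$, initially in $[0,h)$ and known to both sides. It proceeds in rounds.

1. If $-b<S<h$, the observer sends $i$ when $\iota=1$ and $j$ otherwise. The estimate is $0$. On output $y$, add $\log(p_i(y)/p_j(y))$ to $S$.
2. If $S\le-b$, call the tracker with index $b$, argument $x$ and a fresh seed. If the call begins at time $t$ and produces $z'_0,z'_1,\dots$, the estimate at time $t+l$ is $A^tz'_l$. If the call stops, add $b$ to $S$.
3. If $S\ge h$, the stage ends.

**Theorem IV.3.** Under (S) and (I),
$$
\gamma^\star(\kappa)\asymp\kappa^\eta(\log\kappa)^{m-1}.\tag{15}
$$

*Proof sketch.* We run stages with arguments $x_0/\rho$ for geometrically increasing radii $\rho$. The controller multiplies $\rho^2$ by $e^\Delta$ only after the score has risen by $\Delta$. While $\rho<\|x_0\|$, the delay multiplies the expected cost by about $e^{\eta\Delta}$ per stage. Once $\rho\ge\|x_0\|$, a false enlargement has time-weighted probability about $e^{-(1-\eta)\Delta}$ and multiplies the cost by $e^\Delta$. Both errors thus contribute $e^{\eta\Delta}$ per stage, over about $2T/\Delta$ stages.

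The required tracker comes from (S). Lemma III.2 forces every exponentially stabilizing strategy to contain a weak alarm, and finitely many nested stages strengthen it. Appendix I gives the proof.

**Proposition IV.4.**

(a) Condition (S) holds if $(d+2)\log a<R_0$.

(b) If $\gamma^\star(\kappa)<\infty$ for some $\kappa$, then (S) holds with $\chi A$ in place of $A$, for every $0<\chi<1$.

(c) If the channel is binary-input or pairwise reversible, then (S) implies (I).

The proof is in Appendix II. For the channels in (c), the gain is therefore either infinite or of order (15), except possibly on the boundary of stabilizability.

The next result needs neither (S) nor (I).

**Theorem IV.5.** If $n\ge1$ and $\gamma_{n-1}<\gamma<\gamma_n$, then as $\kappa\to\infty$,
$$
R(\gamma,\kappa)=(1+o(1))\,\frac{2\log\kappa}{nD_\star}.\tag{16}
$$

*Proof sketch.* Almost all channel uses carry a coarse value of $\log\|x_0\|$ in unary. The remainder carry a tree code that describes $x_0$ finely. The controller acts on the fine estimate only when the unary word supports its magnitude. Appendix III gives the proof.

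**Remark IV.6 (Scalar plants).** The regime $0<B_\gamma<1$ of [1, Theorem III.1] is exactly $\gamma_0<\gamma<\gamma_1$. There $n=1$, so the leading term of (16) depends on neither $\gamma$ nor the plant.

## V. Numerical Example

Suppose that $R$ bits per sample are flipped independently with probability $p\in(0,1/2)$. Viewed as one channel, this pipe is pairwise reversible, and complementary words attain the minimum in (3). Solving (4) gives
$$
\eta=\frac12-\frac{1}{\log\frac{1-p}{p}}\operatorname{arcosh}\frac{a^{-2/R}}{2\sqrt{p(1-p)}},\tag{17}
$$
whenever the argument of $\operatorname{arcosh}$ is at least $1$.

Take the plant of [1], with $A=4$, $B_u=W=1$ and $Q=\Pi_0=0.1$. For $R=8$ and $p=10^{-3}$, we have $e^{R_0}\approx157>4^3$. Theorem IV.3 therefore applies, with $\eta\approx0.050$. Lowering $p$ to $10^{-6}$ only halves the exponent, to about $0.025$.

The first thresholds are $\gamma_0\approx0.504$, $\gamma_1\approx2.04$ and $\gamma_2\approx8.17$. For $p=10^{-3}$, the required number of bits per sample is asymptotically about $0.290\log\kappa$ on $(\gamma_0,\gamma_1)$ and $0.145\log\kappa$ on $(\gamma_1,\gamma_2)$.

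## VI. Conclusion

On a channel with positive transition probabilities, the mean-square gain of an exponentially unstable plant grows at least as a power of the dynamic range. We found its exact order under (S) and (I), and the leading term of the rate-cost function between the thresholds $\gamma_n$.

We have not determined the gain when (I) fails or on the boundary of stabilizability, nor the rate at $\gamma=\gamma_n$. Process noise and channels with zero transition probabilities are also outside the analysis.

## Appendix I. Proof of Theorem IV.3

The lower bound is Theorem III.1. We prove the upper bound in four steps.

### A. Extracting a Tracker

**Lemma A.1.** Under (S) and (I), a $(\mu,r)$-tracker exists for some $\mu>\lambda$ and $r\in(\eta,1-\eta)$.

*Proof.* Let $x^\dagger=3v/|w_1v|$. Rescale the strategy in (S) to the ball of radius $\|x^\dagger\|$, run it on a simulated plant, and put $z_t=-\bar x_t$. Then $\mathbb E_x\|A^tx-z_t\|^2\le C\nu^t$ on that ball.

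Let $E_t=\{|w_1z_t|\ge2a^t\}\in\mathcal F_t$. Markov's inequality gives
$$
\mathbb P_x(E_t)\le C(\nu/\lambda)^t\quad(\|x\|\le1),\qquad \mathbb P_{x^\dagger}(E_t^c)\le C(\nu/\lambda)^t.\tag{18}
$$
Fix $\mu\in(\lambda,\lambda/\nu)$. Since $\lambda\Phi\ge1$ on $[0,\eta]$, there is $r\in(\eta,1-\eta)$ with $\mu\Phi>1$ on $[0,r]$. Define
$$
Y_t=\mathbb E_{x^\dagger}\Big[\sum_{l\ge0}\mu^l\mathbf 1_{E_{t+l}^c}\,\Big|\,\mathcal F_t\Big],\qquad \tau=\inf\{t:Y_t\le e^{-(1-r)b}\}.
$$
Every finite output history has positive probability, so $Y_t$ is a function of the seed and history that both sides can evaluate.

The tracker encodes $x$ if $\|x\|\le1$, and $x^\dagger$ otherwise. It outputs the projection of $z_t$ onto the ball of radius $\|A^t\|$, and stops at $\tau$.

*Case $\|x\|>1$.* By the definition of $\tau$ and (18),
$$
\mathbb E_{x^\dagger}\sum_{t<\tau}\mu^t\le e^{(1-r)b}\sum_t\mu^t\,\mathbb E_{x^\dagger}Y_t=e^{(1-r)b}\sum_l(l+1)\mu^l\,\mathbb P_{x^\dagger}(E_l^c)\le Ce^{(1-r)b}.
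$$
This gives (13). It also gives (14), because the squared error at time $t$ is at most $4\|A^t\|^2\|x\|^2\le C\mu^t\|x\|^2$.

*Case $\|x\|\le1$.* The projection does not increase the error, so (14) holds. Put
$$
X_t=\mathbb E_x\Big[\sum_{l\ge0}\mu^l\mathbf 1_{E_{t+l}}\,\Big|\,\mathcal F_t\Big],
$$
which is finite almost surely by (18). Let $\theta$ be the first $l\ge0$ at which $E_{t+l}$ fails. Then
$$
\mathbb E_x[\mu^\theta\mid\mathcal F_t]\le1+(\mu-1)X_t,\qquad \mathbb E_{x^\dagger}[\mu^\theta;\theta<\infty\mid\mathcal F_t]\le Y_t.
$$
Given the history, the two continuations are again feedback encoders. Lemma III.2 therefore gives $(1+(\mu-1)X_t)^{1-r}Y_t^r\ge1$.

At $t=\tau<\infty$ this implies $1+(\mu-1)X_\tau\ge e^{rb}$. Since $b\ge1$, we get $X_\tau\ge ce^{rb}$. Hence
$$
ce^{rb}\,\mathbb E_x[\mu^\tau;\tau<\infty]\le\mathbb E_x[\mu^\tau X_\tau;\tau<\infty]\le\sum_l\mu^l\,\mathbb P_x(E_l)\le C,
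$$
which is (13). ∎

### B. Analysis of One Stage

Put $G_\mu=\sup_t\|A^t\|^2\mu^{-t}$, which is finite for $\mu>\lambda$.

**Lemma A.2.** Consider a stage built from a $(\mu,r)$-tracker and inputs $i,j$. Suppose that $0<r_0<r$, $r_0\le r_1\le1$, $1/2\le\vartheta<1$, and
$$
\mu\phi_{ij}(r_0)\le\vartheta,\qquad \mu\phi_{ij}(r_1)\le1,\qquad \epsilon_b:=C_0e^{-(r-r_0)b}\le\tfrac12 .
$$
Let $s$ be the initial score and $N$ the duration. When $N<\infty$, let $S'\in[h,h+\Delta)$ be the final score. Then
$$
\mathbb E[\mu^Ne^{(r_1-\iota)S'};N<\infty]\le(1+2\epsilon_b)e^{(r_1-\iota)s}.\tag{19}
$$
If the stage begins at time $t_*$, its expected total squared estimation error is at most
$$
\frac{C_0G_\mu}{1-\vartheta}\,\mu^{t_*}e^{h+2b+\Delta}\max\{1,\|x\|^2\}.\tag{20}
$$

*Proof.* Let $\xi$ be the score increment in a round of type 1. For either value of $\iota$ and every real $q$, we have $\mathbb Ee^{(q-\iota)\xi}=\phi_{ij}(q)$. Define
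$$
F(S)=e^{(r_1-\iota)S}+2\epsilon_be^{(r_0-\iota)S}.
$$
A round of type 1 thus satisfies $\mu\,\mathbb EF(S+\xi)\le F(S)$.

In a round of type 2 we have $S+b\le0$, so $F(S+b)\le2e^{(r_0-\iota)(S+b)}$. By (13),
$$
\mathbb E[\mu^\tau;\tau<\infty]\,F(S+b)\le2\epsilon_be^{(r_0-\iota)S}\le F(S).
$$
Let $t_k,S_k$ be the elapsed time and score after $k$ rounds. Stop the process $\mu^{t_k}F(S_k)$ when the stage ends, and set it to zero after a call that never stops. It is a nonnegative supermartingale. Since $s\ge0$, its initial value is at most the right side of (19), and Fatou's lemma proves (19).

Similarly, each round multiplies the conditional expectation of $\mu^{t_k}e^{(r_0-\iota)S_k}$ by at most $\max\{\mu\phi_{ij}(r_0),\epsilon_b\}\le\vartheta$. Every round of type 1 or 2 starts with $S_k\in(-b-\Delta,h)$. Summing over these rounds gives
$$
\mathbb E\sum_k\mu^{t_k}\le\frac{e^{h+b+\Delta}}{1-\vartheta}.
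$$
By (14), a round that starts at time $t$ has conditional expected squared error at most $\|A^t\|^2C_0e^b\max\{1,\|x\|^2\}$. This proves (20). ∎

### C. Strengthening the Tracker

In Lemma A.2, fix an admissible $b$, take $s=t_*=0$, and regard $h\ge1$ as the new index. Then (19) gives
$$
\mathbb E[\mu^N;N<\infty]\le2e^\Delta e^{(\iota-r_1)h},
$$
and (20) gives (14). The stages therefore form a $(\mu,r_1)$-tracker.

Let $I_{ij}(\mu)=\{s\in[0,1]:\mu\phi_{ij}(s)<1\}$. By convexity, a nonempty $I_{ij}(\mu)$ is an open interval whose endpoints are simple roots of $\mu\phi_{ij}=1$. They depend smoothly on $\mu$. We have just shown that a $(\mu,r)$-tracker with $r\in I_{ij}(\mu)$ yields a $(\mu,\sup I_{ij}(\mu))$-tracker.

By (I), the finitely many intervals $I_{ij}(\lambda)$ have union $(\eta,1-\eta)$. Starting from the $r$ of Lemma A.1, we can thus choose intervals $I_1,\dots,I_q$ among them with
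$$
r\in I_1,\qquad \sup I_l\in I_{l+1}\quad(l<q),\qquad \sup I_q=1-\eta .
$$
The memberships persist when $\lambda$ is replaced by a sufficiently close $\bar\mu>\lambda$. A tracker remains a tracker, with the same $C_0$, when $\mu$ decreases.

After $q-1$ strengthenings, we obtain a $(\bar\mu,r)$-tracker with a new value $r\in I_q(\bar\mu)$. Let $(i,j)$ be the pair defining $I_q$. Fix $r_0\in I_q(\bar\mu)$ with $r_0<r$, and set $\vartheta=\max\{1/2,\bar\mu\phi_{ij}(r_0)\}$. None of these choices depends on $\kappa$.

### D. The Zooming Scheme

For large $\kappa$, put $\mu=\lambda e^{1/T}\le\bar\mu$ and $r_1=\sup I_q(\mu)=1-\eta'$. Smoothness of the endpoint and (2) give
$$
\eta\le\eta'\le\eta+C/T,\qquad G_\mu\le CT^{2m-2}.
$$
Let
$$
\bar k=\lceil2T/\Delta\rceil,\qquad \rho_k^2=\beta^2e^{-k\Delta},\qquad b_k=b_0+\sqrt k,
$$
where $b_0\ge1$ is fixed with $\epsilon_{b_0}\le1/2$. Then $\rho_{\bar k}\le\alpha$ and $\prod_{k\ge0}(1+2\epsilon_{b_k})<\infty$.

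Run stages $k=\bar k,\bar k-1,\dots,1$ in order. Stage $k$ has argument $x_0/\rho_k$, depth $b_k$ and height $\Delta$, and its estimates are multiplied by $\rho_k$. The first initial score is $s_{\bar k}=0$. If stage $k$ ends with score $S'$, set $s_{k-1}=S'-\Delta\in[0,\Delta)$.

If stage 1 ends, stage 0 runs the strategy of (S) forever on a simulated plant started at $x_0/\beta$. Its estimates are propagated as in Definition IV.2 and multiplied by $\beta$.

Let $\tau_k$ be the starting time of stage $k$, and let $\iota_k=\mathbf 1\{\|x_0\|>\rho_k\}$. Put
$$
V_k=\mathbb E[\mu^{\tau_k}e^{(r_1-\iota_k)s_k};\tau_k<\infty],
$$
so that $V_{\bar k}=1$. Since $\iota_{k-1}\le\iota_k$, (19) gives
$$
V_{k-1}\le(1+2\epsilon_{b_k})\,e^{(\iota_k-r_1)\Delta}\,e^{(\iota_k-\iota_{k-1})\Delta}\,V_k.
$$
The last exponential factors have product at most $e^\Delta$. Let $\ell_k$ count the indices $l\in\{k+1,\dots,\bar k\}$ with $\iota_l=0$. Iterating and using $0\le s_k<\Delta$, we get
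$$
\mathbb E[\mu^{\tau_k};\tau_k<\infty]\le Ce^{\eta'\Delta(\bar k-k)-\Delta\ell_k}.\tag{21}
$$

Either $\iota_{k+\ell_k+1}=1$, or $k+\ell_k=\bar k$ and $\|x_0\|\ge\rho_{\bar k}$. In both cases,
$$
\max\{\rho_k^2,\|x_0\|^2\}\le e^{\Delta(\ell_k+1)}\|x_0\|^2.\tag{22}
$$
Combine (20)–(22), noting that stage 0 obeys a bound of the form (20) by (S). The terms in $\ell_k$ cancel, leaving
$$
\sum_t\mathbb E\|e_t\|^2\le CT^{2m-2}e^{\eta'\Delta\bar k}\|x_0\|^2\sum_{k\ge0}e^{2b_k-\eta\Delta k}\le CT^{2m-2}\kappa^{2\eta}\|x_0\|^2 .
$$
Equation (6) completes the proof. ∎

## Appendix II. Proof of Proposition IV.4

We use the standard random tree code bound (compare [7]).

**Lemma A.3.** Let $\mathcal C_{-1}=\{\Omega\},\mathcal C_0,\mathcal C_1,\dots$ be nested finite partitions of a set $\Omega$. Suppose that each cell of $\mathcal C_{l-1}$ contains at most $C'L^{t-l+1}$ cells of $\mathcal C_t$, for $0\le l\le t$. With $\ell$ channel uses per sample, there are estimates $\tilde x_t\in\Omega$, based on the outputs through time $t$, with the following property. For every $x\in\Omega$ and $0\le l\le t$, the probability that $\mathcal C_l$ is the first partition separating $x$ from $\tilde x_t$ is at most
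$$
C'(Le^{-\ell R_0})^{t-l+1}.
$$

*Proof.* Use the seed to label every cell at every level independently with $\ell$ inputs, drawn independently from the distribution attaining $R_0$. At time $t$, send the label of the cell of $\mathcal C_t$ containing $x$. Let $\tilde x_t$ be a fixed representative of a maximum-likelihood cell of $\mathcal C_t$.

A competitor first separated at level $l$ has the same labels before time $l$ and independent labels from then on. By the Bhattacharyya bound, it is at least as likely as the true cell with probability at most $e^{-\ell R_0(t-l+1)}$. Take a union bound. ∎

*Part (a).* Let $\varrho=e^{R_0/(d+2)}>a$. Partition the unit ball by dyadic cubes of side $2^{-\lfloor(t+1)\log_2\varrho\rfloor}$ at level $t$. Lemma A.3 applies with $L=\varrho^d$ and $\ell=1$, and gives
$$
\mathbb E\|x_0-\tilde x_t\|^2\le C\sum_{l=0}^{t+1}\varrho^{-2l}\varrho^{-2(t-l+1)}\le C(t+2)\varrho^{-2t}.
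$$
The term $l=t+1$ covers correct decoding. With $z_t=A^t\tilde x_t$, the error $e_t$ decays exponentially in mean square. Since $A-B_uK$ is Schur, (6) gives (S).

*Part (b).* The annulus contains a ball, with some center $x_c$ and radius $\rho$. For $\|x\|\le1$, simulate a finite-gain strategy from $x_c+\rho x$. Then $-\chi^t(\bar x_t+A^tx_c)/\rho$ estimates $(\chi A)^tx$ with mean-square error $O(\chi^{2t})$, uniformly in $x$. Apply (6) to the stabilizable pair $(\chi A,B_u)$.

*Part (c).* Let $z_t=-\bar x_t$ be the estimates supplied by (S). For $\chi>1$ close to $1$, the pair $(\chi A,B_u)$ is stabilizable and $\chi^2\nu<1$. The estimates $\chi^tz_t$ then give that plant a finite gain on every annulus, after rescaling. Theorem III.1 implies $\chi^2\lambda\min_{[0,1]}\Phi\le1$, so $\lambda\min_{[0,1]}\Phi<1$.

For a pairwise reversible channel, $\Phi$ is strictly decreasing on $[0,1/2]$ and symmetric about $1/2$. This proves (I).

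For inputs $\{0,1\}$, put $B=\phi_{01}(1/2)$. It suffices to show $\lambda B<1$, since then both $I_{01}(\lambda)$ and $I_{10}(\lambda)$ contain $1/2$. We use a feedback version of the bound on mean-square error by Gallager's function (compare [9]).

Restrict to $x_0=\theta v$ with $0\le\theta\le1$, and put $h^2=(\nu/\lambda)^t$. The estimate $\hat\theta=\operatorname{Re}[w_1z_t/(\zeta^tw_1v)]$ has mean-square error at most $Ch^2$. For a fixed seed, let $p_\theta$ be the probability of the history $y_0,\dots,y_{t-1}$, and set $Z_t=\int_0^1p_\theta^{1/3}d\theta$.

Let $f$ be the fraction of this integral contributed by the parameters that next send $0$. Log-convexity of $\phi_{01}$ gives $\phi_{01}(1/3),\phi_{01}(2/3)\ge B^{4/3}$. Hence
$$
\sum_{y_t}\frac{Z_{t+1}^3}{Z_t^3}=\sum_y\big(fp_0(y)^{1/3}+(1-f)p_1(y)^{1/3}\big)^3\ge1-3f(1-f)(1-B^{4/3}).
$$
The right side is at least $\frac14+\frac34B^{4/3}\ge B$, by the arithmetic–geometric mean inequality. So the sum of $Z_t^3$ over histories is at least $B^t$.

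With $H=(\theta-\hat\theta)^2+h^2$, Hölder's inequality gives
$$
Z_t^3\le\Big(\int_0^1p_\theta H\,d\theta\Big)\Big(\int_0^1H^{-1/2}d\theta\Big)^2\le C(t+1)^2\int_0^1p_\theta H\,d\theta.
$$
Sum over histories and average over the seed. We obtain $B^t\le C(t+1)^2(\nu/\lambda)^t$ for all $t$, so $\lambda B\le\nu<1$. ∎

## Appendix III. Proof of Theorem IV.5

The lower bound is Theorem III.3. For the upper bound, fix $\varepsilon>0$ and an integer $N_r\ge\max\{2,8/(\varepsilon R_0)\}$. Constants below may depend on these choices. Let $k(x)$ be the largest $k\in\{0,\dots,N_r-1\}$ with $\|x\|\ge\alpha\kappa^{k/N_r}$.

*Fine description.* Split $\Omega_0$ by the value of $k(x)$ and into the shells $2^q\alpha\le\|x\|<2^{q+1}\alpha$. To form $\mathcal C_t$, intersect each piece of shell $q$ with the grid of cubes of side $2^q\alpha\lceil T\rceil^{-(t+1)}/\sqrt d$.

These partitions are nested, and two points in one cell of $\mathcal C_t$ satisfy $\|x-x'\|\le T^{-(t+1)}\|x\|$. Every cell, including $\Omega_0$, has at most $L=CT^{d+1}$ children. Apply Lemma A.3 with $C'=1$ and $\lceil\varepsilon T\rceil$ uses per sample. For large $\kappa$,
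$$
\delta:=Le^{-\lceil\varepsilon T\rceil R_0}\le\kappa^{-\varepsilon R_0/2}.
$$

*Unary description.* Choose $i,j$ with $D(p_i\|p_j)=D_\star$. Use $N_r-1$ further groups, each containing
$$
\ell=\Big\lceil\frac{2(1+\varepsilon)T}{nN_rD_\star}\Big\rceil
$$
channel uses per sample. At every time, all uses in group $k\in\{1,\dots,N_r-1\}$ carry $i$ if $k\le k(x_0)$, and $j$ otherwise.

A group *passes* at time $t$ if the sum of $\log(p_i/p_j)$ over its $\ell(t+1)$ outputs is at least $\ell(t+1)D_\star/(1+\varepsilon)$. For $t\ge n-1$, a group carrying $j$ passes with probability at most $\kappa^{-2/N_r}$, by Markov's inequality for the likelihood ratio. A group carrying $i$ fails with probability at most $\kappa^{-c(t+1)}$, by Hoeffding's inequality. For fixed $x_0$, the groups and the tree code are mutually independent.

*Control.* Set $\hat x_t=\tilde x_t$ if $t\ge n-1$ and groups $1,\dots,k(\tilde x_t)$ all pass. Otherwise set $\hat x_t=0$. Use $z_t=A^t\hat x_t$ in (6).

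Fix $t\ge n-1$, condition on $\tilde x_t$, and let $g=\max\{k(\tilde x_t)-k(x_0),0\}$. The estimate is accepted with probability at most $\kappa^{-2g/N_r}$. If it is accepted, its squared relative error is at most $4\kappa^{2(g+1)/N_r}$. If it is rejected, that error is $1$. The conditional mean is thus at most $1+4\kappa^{2/N_r}$.

Use this bound when $\mathcal C_0$ separates $\tilde x_t$ from $x_0$. Otherwise $k(\tilde x_t)=k(x_0)$, and rejection requires the failure of a group carrying $i$. Therefore
$$
\frac{\mathbb E\|x_0-\hat x_t\|^2}{\|x_0\|^2}\le\delta^{t+1}(1+4\kappa^{2/N_r})+N_r\kappa^{-c(t+1)}+\sum_{l=1}^{t+1}\delta^{t+1-l}T^{-2l}.
$$
We have $2/N_r\le\varepsilon R_0/4$, and $\delta\le T^{-2}$ for large $\kappa$. The right side is thus at most $T^{-(t+1)}$ for large $\kappa$, uniformly in $t$ and $x_0$. By (6) and (7),
$$
J(x_0)\le x_0^*P_{n-1}x_0+\|M\|\,\|x_0\|^2\sum_{t\ge n-1}\|A^t\|^2T^{-(t+1)}=x_0^*P_{n-1}x_0+o(1)\|x_0\|^2 .
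$$
Since $\gamma>\gamma_{n-1}$, the gain is below $\gamma$ for large $\kappa$. The number of channel uses per sample is at most
$$
\frac{2(1+\varepsilon)T}{nD_\star}+\varepsilon T+N_r .
$$
Divide by $T$, let $\kappa\to\infty$, and then let $\varepsilon\downarrow0$. ∎
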